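# Sharp Conditions for Uniform Consistency of Ridge Regression in the Functional Concurrent Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the ridge estimator of the coefficient function $\beta\in C_0(\mathbb R)$ of the functional concurrent model in the supremum norm, from independent and fully observed curves. The covariate and the noise are independent, centred and integrable in $C_0(\mathbb R)$. We give a data-driven regularization parameter with which the estimator converges almost surely if and only if $\beta$ vanishes wherever the covariate is almost surely zero. No deterministic sequence of parameters achieves this, even for bounded curves and convergence in probability. In particular, the consistency theorem of Hilgert et al. (2015) does not hold as stated.

We then consider the class in which, in addition to the condition on $\beta$, the covariate is square integrable with Hölder-type regularity $\alpha$, and the noise has $p$ moments and some Hölder-type regularity. A deterministic sequence $\lambda_n$ is consistent throughout this class if and only if $\lambda_n=o(n)$ and $\liminf\lambda_n/n^{\kappa}>0$, for an explicit exponent $\kappa(p,\alpha)$. For $p=2$ it equals $1/(2\alpha+2)$. For $p>1$ and under a source condition, we also find the best rate that a deterministic sequence can guarantee.

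**Keywords:** concurrent model; ridge regression; supremum norm; universal consistency; heavy tails.

## 1 Introduction

In functional data analysis each observation is a curve. One of the simplest ways to relate two curves is to let the response at a given time depend on the covariate at that same time. This gives the Functional Concurrent Model (FCM)

$$Y(t)=\beta(t)X(t)+\epsilon(t),\qquad t\in\mathbb R,\tag{1}$$

where the function $\beta$ is unknown and $\epsilon$ is a noise curve. It belongs to the varying coefficient models of Hastie and Tibshirani [1993]; see also Ramsay and Silverman [2005, Ch. 14].

Hilgert et al. [2015] introduced a pointwise ridge estimator of $\beta$ with parameter $\lambda_n$. Their Theorem 3.1 states that it converges in probability in the supremum norm, for independent, centred and integrable $X,\epsilon$ in $C_0(\mathbb R)$ with $X$ square integrable, under three hypotheses:

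- *(A1)* $\lambda_n/n\to0$ and $\sqrt n/\lambda_n\to0$;
- *(A2)* $\mathbb E X(t)^2>0$ for every $t$;
- *(A3)* there are $D_n>0$ such that $|\beta|\le 1/n$ outside $[-D_n,D_n]$ and $\lambda_n/n=o\big(\inf_{|t|\le D_n}\mathbb EX(t)^2\big)$.

Manrique et al. [2018] later obtained convergence in probability with rates in the $L^2$ norm, and studied the practical choice of the parameter. In the supremum norm, Basu and Otto [2026] developed a limit theory for least squares residuals on $[0,1]$. They assume Hölder paths, more than four moments and a covariate variance bounded away from zero. Kneip et al. [2026], who add a historical term to (1), also assume a positive variance on a compact interval.

To our knowledge, the theorem of Hilgert et al. is the only uniform result for this estimator that allows the variance of $X$ to approach zero, as it must on the real line. We show that it fails as stated, for every sequence satisfying *(A1)* (Proposition 4.2). One must therefore either choose $\lambda_n$ from the data or restrict the model. We give a sharp result in each direction.

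1. With an explicit data-driven parameter, the same estimator converges almost surely (Theorem 3.1). Hypothesis *(A3)* and the second moment of $X$ are dropped, and *(A2)* is weakened to a necessary condition.
2. On classes defined by moments and path regularity, we replace *(A1)* by a necessary and sufficient condition (Theorem 3.2). With square integrable noise, the threshold is always of smaller order than $\sqrt n$.
3. On these classes, with more than one noise moment and under a source condition, we find the best uniform rate available with a deterministic parameter (Theorem 3.4).

The last two results use a local envelope. The role of such envelopes for least squares with heavy-tailed errors was brought out by Kuchibhotla and Patra [2022]; see also Han and Wellner [2019]. We combine this idea with a truncation in the manner of Fuk and Nagaev [1971].

## 2 General Hypotheses and Estimator

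Let $C_0(\mathbb R)$ be the space of continuous real functions vanishing at infinity, with supremum norm $\|\cdot\|$. The pairs $(X_i,Y_i)$, $i\ge1$, are independent copies of $(X,Y)$, and $\epsilon_i=Y_i-\beta X_i$. The letter $C$ denotes constants that do not depend on $n$.

### General Hypotheses of FCM

By a *model* we mean an instance of (1) satisfying the following.

- *(H1)* $X$ and $\epsilon$ are independent random elements of $C_0(\mathbb R)$, with $\mathbb E\|X\|<\infty$, $\mathbb E\|\epsilon\|<\infty$ and $\mathbb EX=\mathbb E\epsilon=0$.
- *(H2)* $\beta\in C_0(\mathbb R)$.

In place of *(A2)* we use

- *(ID)* $\beta(t)=0$ at every $t$ such that $X(t)=0$ almost surely.

For $p\in[1,\infty)$ and $\alpha\in(0,1]$, let $\mathcal M(p,\alpha)$ be the class of models satisfying *(ID)* and the next two conditions.

- *(M)* $\mathbb E\|X\|^2<\infty$ and $\mathbb E\|\epsilon\|^p<\infty$.
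- *(R)* There are $C$, $\alpha'\in(0,\alpha]$ and, for each $m\geq1$, a partition $\mathcal P_m$ of $\mathbb R$ into at most $m$ intervals, such that
$$\mathbb E[\operatorname{osc}_m(X)^2]\le Cm^{-2\alpha},\qquad \mathbb E[\operatorname{osc}_m(\epsilon)]\le Cm^{-\alpha'}.$$

Here $\operatorname{osc}_m(f)=\max_{Q\in\mathcal P_m}\sup_{t,t'\in Q}|f(t)-f(t')|$.

### The Estimator

Put $S_n=\sum_{i\le n}X_i^2$ and $Z_n=\sum_{i\le n}X_i\epsilon_i$. For $\lambda>0$, the ridge estimator of Hilgert et al. is

$$\hat\beta_{n,\lambda}=\frac{\sum_{i\le n}X_iY_i}{S_n+\lambda}=\beta-B_{n,\lambda}+N_{n,\lambda},\qquad B_{n,\lambda}=\frac{\lambda\beta}{S_n+\lambda},\quad N_{n,\lambda}=\frac{Z_n}{S_n+\lambda}.\tag{2}$$

We often use that $|N_{n,\lambda}|$ is nonincreasing in $\lambda$, and that $\sqrt{S_n}/(S_n+\lambda)\le1/(2\sqrt\lambda)$.

We now define the data-driven parameter. For $n\ge2$ let $k=k_n=\lceil\log_2n\rceil$, and set

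$$\omega_k(f)=\max\Big\{\sup_{|t-t'|\le1/k}|f(t)-f(t')|,\ \sup_{|t|\ge k}|f(t)|\Big\},$$

$$\Gamma_n=\Big\|\sum_{i\le n}|X_i|\,\big(|Y_i|-k|X_i|-k\big)_+\Big\|,\qquad \underline\lambda_n=n^{3/4}+\Big\|\sum_{i\le n}X_i\Big\|+\sqrt{n\Gamma_n}.$$

Let $\hat\lambda_n$ be the smallest minimizer, over the integers $\lambda\ge\underline\lambda_n$, of

$$\omega_k(\hat\beta_{n,\lambda})+\lambda/n.\tag{3}$$

It exists because (3) tends to infinity with $\lambda$. The floor $\underline\lambda_n$ will control the noise on a grid, and the criterion will control it between grid points.

## 3 Asymptotic Properties

We use three classical facts. The first is the Strong Law of Large Numbers (SLLN) for integrable i.i.d. elements of a separable Banach space [Ledoux and Talagrand, 1991, Corollary 7.10]. The other two concern independent centred real variables $U_i$.

- If $U_i$ lies in an interval of length $2c_i$, then $\mathbb P\big(|\sum U_i|>x(\sum c_i^2)^{1/2}\big)\le2e^{-x^2/2}$ for $x>0$ [Hoeffding, 1963].
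- If $|U_i|\le a$ and $\sum\operatorname{Var}U_i\le\sigma^2$, then $\mathbb P\big(|\sum U_i|\ge aJ\big)\le2\big(e\sigma^2/(a^2J)\big)^J$ for $J>0$ [Bennett, 1962].

**Theorem 3.1.** *Under (H1) and (H2),*
$$\|\hat\beta_{n,\hat\lambda_n}-\beta\|\xrightarrow{\text{a.s.}}0$$
*if and only if (ID) holds.*

**Proof.** If *(ID)* fails at $t$, then almost surely $\hat\beta_{n,\lambda}(t)=0\ne\beta(t)$ for all $n$ and $\lambda$. Assume from now on that *(ID)* holds.

*Step 1: the bias.* Put
$$u(t)=\mathbb E\min(X(t)^2,1),\qquad \tilde S_n=\sum_{i\le n}\min(X_i^2,1)\le S_n.$$
The function $u$ is continuous, and $\|\tilde S_n/n-u\|\to0$ almost surely by the SLLN. Let $\delta>0$. By *(ID)*, $u$ is bounded below by some $c_\delta>0$ on the compact set $\{|\beta|\ge\delta\}$. Hence, for large $n$ and all $\lambda>0$,
$$\|B_{n,\lambda}\|\le\delta+2\|\beta\|\lambda/(c_\delta n).$$
So, on a single event of probability one,

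$$\|B_{n,\lambda_n}\|\to0\quad\text{for every positive sequence with }\lambda_n/n\to0.\tag{4}$$

*Step 2: the size of the floor.* The SLLN gives $\|Z_n\|/n\to0$ and $\|\sum_{i\le n}X_i\|/n\to0$ almost surely. Once $k\ge\|\beta\|$, we have $|Y_i|-k|X_i|\le\|\epsilon_i\|$. Thus, for every integer $c$,
$$\limsup_n\Gamma_n/n\le\mathbb E\|X\|\;\mathbb E(\|\epsilon\|-c)_+\quad\text{a.s.}$$
Letting $c\to\infty$ gives $\Gamma_n/n\to0$, and so $\underline\lambda_n/n\to0$, almost surely.

*Step 3: the noise on a grid.* Let $T_k=\{j/k: j\in\mathbb Z,\ |j|\le k^2\}$. We claim that

$$\max_{t\in T_k}|N_{n,\underline\lambda_n}(t)|\xrightarrow{\text{a.s.}}0.\tag{5}$$

Put $\tau_k=2^{k/3}$, which is of order $n^{1/3}$. Put also $\xi_{ik}=\mathbf 1\{\|\epsilon_i\|>\tau_k\}$ and $\mu_k=\mathbb E[\epsilon\,\mathbf 1\{\|\epsilon\|\le\tau_k\}]$. Since $\mathbb E\epsilon=0$, we have $\|\mu_k\|\to0$. Write

$$Z_n=\sum_{i\le n}X_i\big(\epsilon_i(1-\xi_{ik})-\mu_k\big)+\mu_k\sum_{i\le n}X_i+\sum_{i\le n}X_i\epsilon_i\xi_{ik}.\tag{6}$$

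We divide each term by $S_n+\underline\lambda_n$.

Apply Hoeffding's inequality conditionally on the $X_i$. At a given $t$, the first term exceeds $k\tau_k\sqrt{S_n(t)}$ in absolute value with probability at most $2e^{-k^2/2}$. Each $k$ corresponds to at most $2^k$ values of $n$ and to $2k^2+1$ grid points. By the Borel–Cantelli lemma, almost surely the first term eventually contributes at most $k\tau_k/(2n^{3/8})=O(kn^{-1/24})$ on $T_k$.

The second term contributes at most $\|\mu_k\|$, by the definition of $\underline\lambda_n$.

For the third term, when $k\ge\|\beta\|$,
$$|\epsilon_i|\le|Y_i|+k|X_i|\le(|Y_i|-k|X_i|-k)_++2k|X_i|+k.$$
The third term of (6) is therefore bounded in absolute value by

$$\Gamma_n+k\sum_{i\le n}|X_i|\xi_{ik}+2k\sum_{i\le n}X_i^2\xi_{ik}.\tag{7}$$

First, $\Gamma_n/\underline\lambda_n\le\sqrt{\Gamma_n/n}\to0$. Next, $\sum_{i\le n}\xi_{ik}\le\tau_k^{-1}\sum_{i\le n}\|\epsilon_i\|=O(n^{2/3})$ almost surely. By the Cauchy–Schwarz inequality, the middle term of (7) then contributes $O(kn^{1/3-3/8})$. Finally, since $S_i\le S_n$ for $i\le n$, the last term of (7) contributes at most $2kV_k$ on $T_k$, where
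$$V_k=\sum_{t\in T_k}\sum_{i\le2^k}\xi_{ik}\frac{X_i(t)^2}{1+S_i(t)}.$$
Now
$$\sum_{i\le2^k}\frac{X_i(t)^2}{1+S_i(t)}\le\log\big(1+S_{2^k}(t)\big)\le2\log\Big(1+\sum_{i\le2^k}\|X_i\|\Big).$$
The $\xi_{ik}$ are independent of the covariates, so the inequalities of Markov and Jensen give
$$\mathbb EV_k\le(2k^2+1)\,\frac{\mathbb E\|\epsilon\|}{\tau_k}\cdot2\log\big(1+2^k\mathbb E\|X\|\big).$$
Hence $\sum_kk\,\mathbb EV_k<\infty$, and $kV_k\to0$ almost surely. This proves (5).

*Step 4: conclusion.* We work on the almost sure event where Steps 1–3 hold. The map $\omega_k$ is a seminorm with $\omega_k(f)\le2\|f\|$, and $\omega_k(\beta)\to0$ by *(H2)*.

Consider the competitor $\lambda_n^\circ=\lceil\underline\lambda_n+\sqrt{n\|Z_n\|}\,\rceil$. We have $\lambda_n^\circ/n\to0$ and $\|N_{n,\lambda_n^\circ}\|\le\sqrt{\|Z_n\|/n}\to0$. With (4), this gives $\|\hat\beta_{n,\lambda^\circ_n}-\beta\|\to0$, so the criterion (3) tends to zero at $\lambda_n^\circ$. By minimality,
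$$\hat\lambda_n/n\to0\qquad\text{and}\qquad\omega_k(\hat\beta_{n,\hat\lambda_n})\to0.$$
Every $f$ satisfies $\|f\|\le\max_{T_k}|f|+\omega_k(f)$. Since $\hat\lambda_n\ge\underline\lambda_n$,
$$\|\hat\beta_{n,\hat\lambda_n}-\beta\|\le\|B_{n,\hat\lambda_n}\|+\max_{T_k}|N_{n,\underline\lambda_n}|+\omega_k(\hat\beta_{n,\hat\lambda_n})+\omega_k(\beta).$$
All four terms tend to zero. □

We turn to deterministic parameters. Define

$$\kappa=\kappa(p,\alpha)=\begin{cases}\dfrac{2\alpha+1-p\alpha}{p(\alpha+1)},&1\le p\le2,\\[3mm]\dfrac{2}{2+p(2\alpha+1)},&p\ge2.\end{cases}$$

**Theorem 3.2.** *Let $p\ge1$ and $\alpha\in(0,1]$, and let $(\lambda_n)$ be a deterministic positive sequence. Then $\|\hat\beta_{n,\lambda_n}-\beta\|\xrightarrow{\mathrm P}0$ in every model of $\mathcal M(p,\alpha)$ if and only if*

$$\frac{\lambda_n}{n}\to0\qquad\text{and}\qquad\liminf_{n\to\infty}\frac{\lambda_n}{n^{\kappa}}>0.\tag{8}$$

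The proof rests on the worst-case order of the noise term. Put
$$q=\min(p,2),\qquad\zeta=\frac12+\frac1{\max(p,2)\,(2\alpha+1)}.$$
One checks that $\kappa=1-(1-1/q)/\zeta$ and $0<\kappa\le1$. We set

$$R_n(\lambda)=\Big(\frac{n^\kappa}{\lambda}\Big)^{\zeta}=n^{1/q-1}\Big(\frac n\lambda\Big)^{\zeta}=\frac{n^{1/q-1/2}}{\sqrt\lambda}\Big(\frac n\lambda\Big)^{\zeta-1/2}.\tag{9}$$

**Proposition 3.3.** *Consider a model of $\mathcal M(p,\alpha)$ and a deterministic sequence with $1\le\lambda_n\le n^{1-\gamma}$ for some $\gamma>0$ and all large $n$. Then $\|N_{n,\lambda_n}\|=o_{\mathrm P}(R_n(\lambda_n))$.*

**Proof.** Write $\lambda=\lambda_n$, $R=R_n(\lambda)$ and $N=N_{n,\lambda}=\sum_{i\le n}w_i\epsilon_i$, with
$$w_i=\frac{X_i}{S_n+\lambda},\qquad W_i=\|w_i\|.$$
At every point, $\sum_iw_i^2\le1/(4\lambda)$. In particular $W_i\le1/(2\sqrt\lambda)$. Put $\rho=\gamma(\zeta-1/2)>0$. By (9) and Hölder's inequality,

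$$R\sqrt\lambda\ge n^{\rho},\qquad\sum_i|w_i(t)|^q\le n^{1-q/2}\lambda^{-q/2}\le R^qn^{-\rho}\quad\text{for all }t.\tag{10}$$

*Step 1: the envelope.* Let $m=\lceil(n/\lambda)^{1/(2\alpha+1)}\rceil$. In each $Q\in\mathcal P_m$, choose a point $t_Q$ with $S_n(t_Q)\le\inf_QS_n+\lambda$. For $t\in Q$ we have $S_n(t_Q)+\lambda\le2(S_n(t)+\lambda)$, and so
$$|w_i(t)|\le2|w_i(t_Q)|+\operatorname{osc}_m(X_i)/\lambda.$$
Squaring and summing,
$$\sum_iW_i^2\le8\sum_{Q}\sum_iw_i(t_Q)^2+\frac2{\lambda^2}\sum_i\operatorname{osc}_m(X_i)^2\le\frac{2m}\lambda+\frac2{\lambda^2}\sum_i\operatorname{osc}_m(X_i)^2.$$
By *(R)* and the inequality $nm^{-2\alpha}\le\lambda m$,
$$\mathbb E\sum_iW_i^2\le C\lambda^{-1}(n/\lambda)^{1/(2\alpha+1)}.$$
If $p\ge2$, use $W_i^p\le\lambda^{1-p/2}W_i^2$. If $p<2$, use $\mathbb E\sum_iW_i^p\le n^{1-p/2}(\mathbb E\sum_iW_i^2)^{p/2}$. In both cases (9) gives

$$\mathbb E\sum_iW_i^p\le CR^p.\tag{11}$$

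*Step 2: discretization.* Let $A=\lceil3/\alpha'\rceil$, and write $\operatorname{osc}$ for $\operatorname{osc}_{n^A}$. Let $G_n$ consist of one fixed point from each interval of $\mathcal P_{n^A}$. By *(M)*, *(R)* and independence,
$$\operatorname{osc}(Z_n)\le\sum_i\big(\operatorname{osc}(X_i)\|\epsilon_i\|+\|X_i\|\operatorname{osc}(\epsilon_i)\big)=O_{\mathrm P}(n^{-2}),$$
$$\operatorname{osc}(S_n)\le2\sum_i\|X_i\|\operatorname{osc}(X_i)=O_{\mathrm P}(n^{-2}).$$
As $\lambda\ge1$ and $\|Z_n\|=O_{\mathrm P}(n)$,
$$\operatorname{osc}(N)\le\operatorname{osc}(Z_n)+\|Z_n\|\operatorname{osc}(S_n)=O_{\mathrm P}(1/n).$$
Since $R\ge n^{-1/2}$, it suffices to bound $\max_{G_n}|N|$.

*Step 3: truncation.* Fix $\delta>0$, and let $b=\delta R$ and $\chi_i=\mathbf 1\{W_i\|\epsilon_i\|\le b\}$. Write $\mathbb E_X$ and $\mathbb P_X$ for conditioning on the covariates. By (10), $\chi_i=0$ implies $\|\epsilon_i\|>2\delta n^\rho$. Define
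$$\Delta_n=b^{-p}\,\mathbb E\big[\|\epsilon\|^p\mathbf 1\{\|\epsilon\|>2\delta n^\rho\}\big]\sum_iW_i^p.$$
Then $\mathbb E\Delta_n\to0$ by (11) and *(M)*. Markov's inequality gives
$$\mathbb P_X(\chi_i=0\text{ for some }i\le n)\le\Delta_n.$$
Because $\mathbb E_X\epsilon_i=0$, we also have, for every $t$,
$$\Big|\sum_iw_i(t)\,\mathbb E_X[\epsilon_i(t)\chi_i]\Big|\le\sum_i\mathbb E_X\big[W_i\|\epsilon_i\|(1-\chi_i)\big]\le b\Delta_n.$$

Under $\mathbb P_X$, the variables $U_i(t)=w_i(t)\big(\epsilon_i(t)\chi_i-\mathbb E_X[\epsilon_i(t)\chi_i]\big)$ are independent, centred and bounded by $2b$. By (10), the sum of their variances is at most
$$b^{2-q}\,\mathbb E\|\epsilon\|^q\sum_i|w_i(t)|^q\le b^2\delta^{-q}\,\mathbb E\|\epsilon\|^q\,n^{-\rho}.$$
Take $J=(A+1)/\rho$. Bennett's inequality gives $\mathbb P_X(|\sum_iU_i(t)|\ge2bJ)\le C_\delta n^{-A-1}$, with $C_\delta$ nonrandom and independent of $t$. As $|G_n|\le n^A$,
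$$\mathbb P\Big(\max_{G_n}|N|>(2J+1)\delta R\Big)\le\mathbb E\Delta_n+\mathbb P(\Delta_n>1)+C_\delta/n\to0.$$
The number $J$ does not depend on $\delta$, so the proof is complete. □

**Proof of Theorem 3.2.** Assume (8). Then $\kappa<1$, and $\lambda_n\ge cn^\kappa$ for some $c>0$ and all large $n$. By monotonicity and Proposition 3.3,
$$\|N_{n,\lambda_n}\|\le\|N_{n,cn^\kappa}\|=o_{\mathrm P}(c^{-\zeta}).$$
The bias tends to zero by (4). This proves sufficiency.

For necessity, let $\phi(t)=(1-|t|)_+$ and let $\sigma$ be a uniform random sign. The model $X=\sigma\phi$, $\beta=\phi$, $\epsilon=0$ belongs to $\mathcal M(p,\alpha)$. Its error at $t=0$ is $\lambda_n/(n+\lambda_n)$, so consistency forces $\lambda_n/n\to0$.

Suppose now that $\liminf\lambda_n/n^\kappa=0$, and put $\lambda_n'=\max(\lambda_n,1)$. Along an infinite set of integers, $\lambda_n'\le n$ and $R_n(\lambda_n')\to\infty$. Apply Proposition 4.1 below to $(\lambda_n')$, with $\delta_n=1/R_n(\lambda'_n)$. It gives a model of $\mathcal M(p,\alpha)$ with $\beta=0$ in which, for infinitely many $n$,
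$$\|\hat\beta_{n,\lambda_n}\|\ge\|\hat\beta_{n,\lambda'_n}\|\ge1$$
with probability at least $1/(2e)$. □

### 3.1 Comments about the Hypotheses

**Hypothesis *(A1)*.** For square integrable noise, $\kappa=1/(2\alpha+2)<1/2$. With Lipschitz covariates of compact support, for instance, $\lambda_n=n^{1/4}$ is enough and no smaller order is. On $\mathcal M(p,\alpha)$, hypothesis *(A1)* guarantees consistency exactly when $\kappa\le1/2$, that is, when $p\ge(4\alpha+2)/(3\alpha+1)$. For $p=1$ we have $\kappa=1$, and no deterministic sequence satisfies (8).

**Hypotheses *(A2)* and *(A3)*.** Step 1 of the proof of Theorem 3.1 shows that *(ID)* and $\lambda_n=o(n)$ already remove the bias. No relation between the decay of $\beta$ and that of $X$ is needed. Conversely, adding *(A2)* and *(A3)* would not lower the threshold $n^\kappa$, because the models of Section 4 satisfy both.

**Hypothesis *(R)*.** The condition on $X$ holds for $\alpha$-Hölder paths supported in a fixed compact interval, with a square integrable Hölder constant. It also holds with $1/\alpha=1/a+1/d$ when
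$$|X(t)-X(t')|\le K|t-t'|^a,\qquad|X(t)|\le K(1+|t|)^{-d},\qquad\mathbb EK^2<\infty,$$
for some $a\in(0,1]$ and $d>0$. To see this, cut $[-m^{\alpha/d},m^{\alpha/d}]$ into $m-2$ equal intervals. The regularity $\alpha'$ of the noise can be arbitrarily small and does not affect $\kappa$. Proposition 4.2 shows that *(R)* cannot be omitted.

### 3.2 Further Results

A rate requires a condition linking $\beta$ to the covariate. We express it through $u(t)=\mathbb E\min(X(t)^2,1)$, which is comparable to $\mathbb EX(t)^2$ when $X$ is bounded or Gaussian.

**Theorem 3.4.** *Let $p>1$ and $\alpha,\nu\in(0,1]$, and put $\gamma=(1-1/q)/(\nu+\zeta)$. Consider the models of $\mathcal M(p,\alpha)$ in which $|\beta|\le Cu^\nu$ for some $C$. In each of them, the choice $\lambda_n=n^{1-\gamma}$ gives*
$$\|\hat\beta_{n,\lambda_n}-\beta\|=O_{\mathrm P}(n^{-\nu\gamma}).$$
*No deterministic positive sequence $(\lambda_n)$ gives $o_{\mathrm P}(n^{-\nu\gamma})$ in all of them.*

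**Proof.** We have $0<\gamma<1$ and $R_n(n^{1-\gamma})=n^{-\nu\gamma}$. Proposition 3.3 therefore handles the noise.

For the bias, the inequality $e^{-y}\le1-y/2$ on $[0,1]$ gives $\mathbb Ee^{-\tilde S_n(t)}\le e^{-nu(t)/2}$. Hence
$$\mathbb P\big(\tilde S_n(t)\le nu(t)/2-(A+1)\log n\big)\le n^{-A-1},$$
with $A$ and $G_n$ as in the proof of Proposition 3.3. The map $x\mapsto\min(x^2,1)$ is 2-Lipschitz, so $\operatorname{osc}(\tilde S_n)+n\operatorname{osc}(u)=O_{\mathrm P}(n^{-2})$. A union bound over $G_n$ shows that, with probability tending to one, $S_n\ge nu/2-(A+2)\log n$ on all of $\mathbb R$. On that event, for large $n$, we have $S_n+\lambda_n\ge(nu+\lambda_n)/2$, and so
$$|B_{n,\lambda_n}|\le\frac{2C\lambda_nu^\nu}{nu+\lambda_n}\le2C\Big(\frac{\lambda_n}n\Big)^\nu=2Cn^{-\nu\gamma}.$$

For the second claim, suppose that $(\lambda_n)$ gives $o_{\mathrm P}(n^{-\nu\gamma})$ in all these models. Take $X=\sigma\phi$, $\beta=\phi^{2\nu}$ and $\epsilon=0$, so that $u=\phi^2$. At a point where $\phi^2=\min(1,\lambda_n/n)$, the error is at least $\frac12\min(1,\lambda_n/n)^\nu$. Thus $\lambda_n'=\max(\lambda_n,1)$ is $o(n^{1-\gamma})$, and
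$$\delta_n:=n^{-\nu\gamma}/R_n(\lambda_n')\to0.$$
Proposition 4.1 gives a model with $\beta=0$ in which $\|\hat\beta_{n,\lambda_n}\|\ge\|\hat\beta_{n,\lambda_n'}\|\ge n^{-\nu\gamma}$ with probability at least $1/(2e)$, for infinitely many $n$. This is a contradiction. □

For example, when $p=2$ and $\alpha=\nu=1$, the best rate is $n^{-3/10}$, attained with $\lambda_n=n^{7/10}$.

## 4 Counterexamples

We give two constructions, both with $\beta=0$. They use only (2) and (9) from the previous sections. The curves are built on $[0,1]$ and vanish at both endpoints. We carry them to $C_0(\mathbb R)$ by composing with an increasing homeomorphism $\psi:\mathbb R\to(0,1)$, which does not change the supremum norm of the estimator.

Both models satisfy *(A2)* and $\mathbb E\|X\|^2<\infty$. Since $\beta=0$, they also satisfy *(A3)* with $D_n=1$ whenever $\lambda_n/n\to0$.

For $j\ge1$ let $\eta_j=4^{-j}$ and $I_j=[2^{-j-1},2^{-j}]$. Given integers $M_j\ge1$, we use the following functions.

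- The function $h_j$ equals $1$ on the middle third of $I_j$, vanishes outside $I_j$ and is linear in between. Its Lipschitz constant is $6\cdot2^j$.
- Cut the middle third of $I_j$ into $M_j$ equal intervals. On the $l$-th one, $\phi_{j,l}$ is the symmetric tent of height $1$, with peak at $x_{j,l}$. Its Lipschitz constant is $12\cdot2^jM_j$, so its $\alpha$-Hölder constant is at most $12\cdot2^jM_j^\alpha$.
- The function $g$ is the distance to the closed set formed by $0$, $1$ and all the peaks. It is 1-Lipschitz and vanishes only on that set.

The first construction shows that the order in Proposition 3.3 cannot be improved.

**Proposition 4.1.** *Let $p\ge1$ and $\alpha\in(0,1]$, and let $\mathcal N$ be an infinite set of positive integers. For $n\in\mathcal N$, let $1\le\lambda_n\le n$ and $\delta_n>0$, with $\delta_n\to0$. There is a model of $\mathcal M(p,\alpha)$ with $\beta=0$, satisfying (A2), such that*
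$$\mathbb P\big(\|\hat\beta_{n,\lambda_n}\|\ge\delta_nR_n(\lambda_n)\big)\ge\frac1{2e}\quad\text{for infinitely many }n\in\mathcal N.$$

**Proof.** Choose $2\le n_1<n_2<\cdots$ in $\mathcal N$ with $\delta_{n_j}\le\eta_j^2/20$. Set
$$M_j=\big\lceil(n_j/\lambda_{n_j})^{1/(2\alpha+1)}\big\rceil\le n_j,\qquad r_j=\begin{cases}n_j,&p<2,\\M_j,&p\ge2,\end{cases}$$
$$a_j=\eta_jr_j^{1/p},\qquad b_j=\eta_j\sqrt{n_j/r_j}\,M_j^{-\alpha}.$$
Take the following variables, all independent: a uniform sign $\sigma$; indices $L_j$ uniform on $\{1,\dots,M_j\}$; and symmetric $\{-1,0,1\}$-valued variables $\theta_j,\theta'_j$ with
$$\mathbb P(\theta_j\ne0)=r_j/n_j,\qquad\mathbb P(\theta_j'\ne0)=1/r_j.$$
Define
$$X=\sigma g+\sum_{j\ge1}b_j\theta_j\phi_{j,L_j},\qquad\epsilon=\sum_{j\ge1}a_j\theta_j'h_j.$$

The $\alpha$-Hölder constant of the $j$-th term of $X$ has $L^2$ norm at most $12\cdot2^j\eta_j=12\cdot2^{-j}$. The Lipschitz constant of the $j$-th term of $\epsilon$ has $L^p$ norm at most $6\cdot2^{-j}$. Both bounds are summable, and all terms vanish at $0$ and $1$. This gives *(H1)* and *(M)*. It also gives *(R)*, using the preimages under $\psi$ of the uniform partitions of $(0,1)$. Moreover $\mathbb EX(x)^2\ge g(x)^2$, and $\mathbb EX(x)^2>0$ at every peak, so *(A2)* holds.

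Fix $j$ and drop it from the notation, with $n=n_j$ and $\lambda=\lambda_{n_j}$. Each observation has $\theta\theta'\ne0$ with probability $1/n$. Let $\mathcal E$ be the event that exactly one of the first $n$ observations does. Then
$$\mathbb P(\mathcal E)=(1-1/n)^{n-1}\ge1/e.$$
On $\mathcal E$, let $x$ be the peak selected by the index $L$ of that observation. At $x$, the function $g$ and all the other blocks vanish. Hence $|Z_n(x)|=ab$.

Condition on $\mathcal E$, on which observation is the exceptional one, and on $x$. Every other observation then has $X_i(x)\ne0$ with probability
$$\mathbb P(\theta\ne0\mid\theta\theta'=0)/M\le r/(nM).$$
Since $r\ge M$,
$$\mathbb E[S_n(x)\mid\mathcal E]\le b^2(1+r/M)\le2\eta^2nM^{-2\alpha-1}\le2\lambda.$$
By Markov's inequality, with probability at least $1/(2e)$ both $\mathcal E$ and $S_n(x)\le4\lambda$ hold. In that case $|\hat\beta_{n,\lambda}(x)|\ge ab/(5\lambda)$.

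It remains to bound $ab$ from below. We use $M\le2(n/\lambda)^{1/(2\alpha+1)}$. If $p<2$, then
$$ab=\eta^2n^{1/p}M^{-\alpha}\ge\tfrac12\eta^2n^{1/p}(n/\lambda)^{\zeta-1}.$$
If $p\ge2$, then
$$ab=\eta^2n^{1/2}M^{-(\alpha+1/2-1/p)}\ge2^{-3/2}\eta^2n^{1/2}(n/\lambda)^{\zeta-1}.$$
By (9), $ab\ge\eta^2\lambda R_n(\lambda)/4$ in both cases. Therefore $ab/(5\lambda)\ge\delta_nR_n(\lambda)$. □

The second construction shows that the failure is not only due to heavy tails. It adapts the classical sign-matching argument for the absence of nontrivial type in supremum norms [Ledoux and Talagrand, 1991, Ch. 9].

**Proposition 4.2.** *Let $(\lambda_n)$ be any deterministic positive sequence with $\lambda_n/n\to0$. There is a model with $\beta=0$, $\|X\|\le1$ and $\|\epsilon\|\le1$, satisfying (A2) and (A3), and a deterministic subsequence $(n_j)$, such that*
$$\|\hat\beta_{n_j,\lambda_{n_j}}-\beta\|\xrightarrow{\text{a.s.}}\infty.$$

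**Proof.** Choose $n_1<n_2<\cdots$ with $\lambda_{n_j}\le\eta_j^4n_j$, and let $M_j=n_j2^{n_j}$. With independent uniform signs $\sigma,\sigma',\sigma_{j,l}$, define
$$X=\sigma g+\sum_{j\ge1}\eta_j^2\sum_{l\le M_j}\sigma_{j,l}\phi_{j,l},\qquad\epsilon=\sigma'\sum_{j\ge1}\eta_jh_j.$$
These curves are continuous, centred, independent and bounded by $1$. Hypothesis *(A2)* holds as in the previous proof.

Call a peak $x_{j,l}$ matched if $\sigma_{j,l}=\sigma'$ in each of the first $n_j$ observations. The probability that $I_j$ contains no matched peak is $(1-2^{-n_j})^{M_j}\le e^{-n_j}$. By the Borel–Cantelli lemma, almost surely $I_j$ contains a matched peak for all large $j$. At such a peak,
$$\hat\beta_{n_j,\lambda_{n_j}}(x_{j,l})=\frac{n_j\eta_j^3}{n_j\eta_j^4+\lambda_{n_j}}\ge\frac1{2\eta_j}\to\infty.\qquad\square$$

When $(\lambda_n)$ satisfies *(A1)*, this model meets every hypothesis of Theorem 3.1 of Hilgert et al. [2015] and violates its conclusion. The gap in their sketch of proof concerns the noise term. The SLLN gives only $\|Z_n\|=o(n)$, whereas $S_n+\lambda_n$ can be of order $\lambda_n$. The example does not concern the $L^2$ results of Manrique et al. [2018].

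## 5 Conclusions

Under *(H1)* and *(H2)*, the ridge estimator with the data-driven parameter (3) is strongly uniformly consistent exactly when *(ID)* holds. No deterministic sequence is consistent in all such models. On $\mathcal M(p,\alpha)$, the deterministic sequences that are always consistent are exactly those satisfying (8).

Two questions remain open. We have proved no rate for $\hat\lambda_n$, and it would be useful to have a rule that keeps its universality while adapting to $(p,\alpha,\nu)$. Also, the rate of Theorem 3.4 is optimal only among ridge estimators with a deterministic parameter, and robust estimators may do better under heavy tails.
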